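# Implicit Bias of Mirror Flow for Deep Neural Networks: Depth Separation without Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the implicit bias of mirror flow with scaled potentials in least squares regression with wide ReLU networks of any depth and input dimension. Training is lazy, and the learned function solves an explicit convex problem. For the hypentropy potential with vanishing smoothing, this function approaches the *global* minimizers of the weight decay problem for the top two layers, although the features do not move in the limit. Consequently, lazy networks with two hidden layers learn a class of compositional functions from polynomially many samples, under every input distribution. Kernel methods need exponentially many samples for this class, and so do shallow networks with any even potential. We also find the limits of the effect. Further layers gain at most a polynomial factor on separated data. A fixed even potential of polynomial growth achieves polynomial sample complexity if and only if its derivative grows at most polylogarithmically.

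## 1 Introduction

An overparametrized network can fit its training data in many ways, and the optimizer decides which fit is returned. This choice is best understood in the lazy regime, where the parameters stay close to their random initialization (Chizat et al., 2019). Lazy gradient descent is a kernel method (Jacot et al., 2018), and deep and shallow ReLU networks have essentially the same kernel spaces (Bietti and Bach, 2021). The statistical benefits of depth are therefore usually attributed to feature learning.

Liang and Montúfar (2025) found that lazy training need not be a kernel method. They introduced mirror flow with potentials scaled by the width and described its bias for shallow univariate networks, assuming a sufficiently large quadratic term in the potential. They left deep networks open. Their regime raises a basic question: *once lazy training is freed from the kernel, can it make use of depth?*

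We show that it can. We first describe the bias for all depths and dimensions, without requiring a quadratic term. This gives access to the hypentropy potential, which grows like $|s|\log|s|$. It places the output weights on rare neurons whose Gaussian preactivations happen to resemble a useful function $w$. The logarithm of their rarity is a squared RKHS norm of $w$, which is what weight decay would charge for learning $w$. The two costs agree in the limit of vanishing smoothing. Lazy training then reproduces one layer of globally optimal feature learning.

Our results concern the infinite width limit and the number of samples. They make no claim of computational efficiency.

### 1.1 Contributions

- We prove that mirror flow on all layers of a deep ReLU network is lazy and converges, and we identify its limit through a variational problem (Theorem 2).
- For hypentropy with vanishing smoothing, we identify the bias in function space as the representation cost of weight decay on the top two layers (Theorem 3).
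- We characterize, up to polynomial factors, what this form of training can learn: functions approximable by small-norm three-layer networks with a random first layer (Theorem 6).
- We prove an exponential depth separation in sample complexity within the lazy regime, and determine which potentials achieve it (Theorem 8 and Corollary 9).

### 1.2 Related works

**Implicit bias of mirror descent.** For linear regression, mirror descent returns a Bregman projection of the initialization (Gunasekar et al., 2018). Azizan et al. (2022) give an approximate nonlinear version under local assumptions. Jacobs and Montúfar (2026) prove convergence to KKT points of a margin problem for homogeneous classifiers. The hypentropy (Ghai et al., 2020) yields an $\ell_1$ bias in finite dimension as its smoothing vanishes (Woodworth et al., 2020). The closest work is Liang and Montúfar (2025), whose scaling of the potential and learning rate we adopt.

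**Lazy training beyond kernels.** Celentano et al. (2021) study interpolation with random features and penalties such as $|s|^p$ through a finite-dimensional dual, as we also do. He and Tian (2026) analyze the corresponding shallow $L^p$ spaces. Yang and Littwin (2023) derive nonlinear tangent limits for entrywise optimizers over finitely many steps. We show that power penalties cannot produce the separation proved here.

**Representation cost and depth.** Chizat and Bach (2020) connect shallow feature learning to the variation norm studied by Bach (2017). Chen et al. (2022) consider related spaces for mean-field three-layer networks with a random first layer. Depth separations are classical for approximation (Hajnal et al., 1993; Eldan and Shamir, 2016; Daniely, 2017). Parkinson et al. (2024) prove a separation in sample complexity for norm-minimizing rules, without an algorithm that reaches the minimizers. We follow their strategy for the lower bound. Existing guarantees for gradient training use feature learning and structured targets or distributions (Safran and Lee, 2022; Nichani et al., 2023; Wang et al., 2024; Ren et al., 2026). Unlike ours, they are computationally efficient. We know of no earlier exponential separation of depths in the number of training samples for a lazy algorithm.

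## 2 Problem Setup

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, and $\bar x=(x,1)/\sqrt2$ supplies the first-layer biases. With $\sigma(s)=\max\{s,0\}$, the network with $L$ hidden layers of width $n$ is
$$o^0=\bar x,\qquad z^\ell=W^\ell o^{\ell-1},\quad o^\ell=\sigma(z^\ell)\quad(1\le \ell\le L),\qquad f(x,\theta)=a^To^L .$$
The initial parameter $\hat\theta$ has independent entries: $N(0,1)$ in $W^1$, $N(0,2/n)$ in the other matrices, and $N(0,\tau^2/n)$ in $a$, where $\tau\ge0$. Hats denote initial values, and $|\cdot|$ is the Euclidean or Frobenius norm.

Given data $(x_i,y_i)_{i\le m}$, let $\mathcal L(\theta)=\frac1{2m}\sum_i(f(x_i,\theta)-y_i)^2$. All layers are trained by mirror flow with a scaled potential:
$$\frac{d}{dt}\nabla\Phi(\theta)=-\frac1n\nabla\mathcal L(\theta),\qquad \Phi(\theta)=\frac1{n^2}\sum_k\phi\big(n(\theta_k-\hat\theta_k)\big).\tag{1}$$

At kinks, $\nabla f$ denotes any convex combination of backpropagation outputs in which each $\sigma'(0)$ is assigned a value in $[0,1]$. Solutions are absolutely continuous and exist locally (Filippov, 1988). Our results hold for every solution. The chain rule is valid for all these choices, since an absolutely continuous function has derivative zero almost everywhere on its zero set.

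We write $h(X)=(h(x_i))_{i\le m}$. Inputs may repeat if their labels agree. In that case $\mathbb R^m$ is understood as the subspace of vectors that are constant on repetitions, and matrix inequalities refer to this subspace.

Define
$$\kappa(u)=\tfrac1\pi\big(\sqrt{1-u^2}+u(\pi-\arccos u)\big),\qquad K_1(x,x')=\bar x^T\bar x',\qquad K_{\ell+1}=\kappa(K_\ell).$$
Let $H_\ell$ be the RKHS of $K_\ell$. Let $g$ be the centered Gaussian process with covariance $K_L$, which describes a preactivation in the last hidden layer. The tangent kernel of the hidden matrices is
$$\Theta=\frac{\tau^2}4\sum_{\ell=2}^LK_\ell\prod_{j=\ell}^L\kappa'(K_j).$$

Finally, $\|\cdot\|_{V_L}$ is the norm whose unit ball is the closed convex hull, in $C(\mathbb S)$, of
$$\{\pm\sigma(w(\cdot)):\ \|w\|_{H_L}\le1\}.$$
Thus $V_1$ is the usual variation space of shallow networks. The space $V_2$ describes three-layer networks whose first layer is random and infinitely wide. Constants $c,C$ may change from line to line.

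## 3 Main Results

### 3.1 Implicit bias of mirror flow for deep networks

**Assumption 1.** The function $\phi$ is $C^2$, satisfies $\phi(0)=\phi'(0)=0$, and has $\phi''(s)\ge c_\phi/(1+|s|)$ for some $c_\phi>0$.

The normalization at zero does not affect (1). The assumption covers every smooth convex function plus $\omega s^2$, for any $\omega>0$. For each $\beta>0$ it also covers the hypentropy
$$\phi_\beta(s)=s\operatorname{arcsinh}(s/\beta)-\sqrt{s^2+\beta^2}+\beta.$$

Let $\phi^*$ be the convex conjugate, and let $\psi=(\phi^*)'=(\phi')^{-1}$. Since $\psi'\le(1+|\psi|)/c_\phi$, Grönwall's inequality gives
$$|\psi(u)|\le e^{|u|/c_\phi},\qquad 0<\psi'(u)\le c_\phi^{-1}e^{|u|/c_\phi},\qquad 0\le\phi^*(u)\le c_\phi e^{|u|/c_\phi}.\tag{2}$$
For $\lambda\in\mathbb R^m$, put
$$U_\lambda=\sum_i\lambda_i\sigma(g(x_i)),\qquad F_\lambda(x)=\mathbb E\big[\psi(U_\lambda)\sigma(g(x))\big]+\psi'(0)\sum_i\lambda_i\Theta(x_i,x).$$
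With $\tilde y=y-f(X,\hat\theta)$, define the *limit predictor* $h_t=F_{\lambda(t)}$ by
$$\dot\lambda=\tfrac1m\big(\tilde y-F_\lambda(X)\big),\qquad\lambda(0)=0.\tag{3}$$

**Theorem 2 (Implicit bias of scaled mirror flow at any depth).** *Fix $L,d\ge1$, $\tau\ge0$, the data, and a potential satisfying Assumption 1.*

*(i) For each $\delta>0$ there are $C_1,C_2>0$ such that, for large $n$ and with probability at least $1-\delta$, every solution of (1) is global, converges, and satisfies*
$$|\theta(t)-\hat\theta|\le C_1n^{-1/2},\qquad |f(X,\theta(t))-y|\le e^{-C_2t}|\tilde y|.$$
*At each fixed input, uniformly in $t$, every $z^\ell$ changes by $O_p(1)$ and $\nabla f$ changes by $o_p(\sqrt n)$.*

*(ii) For each $x\in\mathbb S$,*
$$\sup_{t\in[0,\infty]}\big|f(x,\theta(t))-f(x,\hat\theta)-h_t(x)\big|\longrightarrow0\quad\text{in probability.}$$

*(iii) We have $h_\infty=\mathbb E[\bar\alpha\,\sigma(g(\cdot))]+\bar u$, where $(\bar\alpha,\bar u)$ is the unique solution of*
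$$\min_{\alpha,u}\ \mathbb E\phi(\alpha)+\frac{\phi''(0)}2\|u\|_\Theta^2\quad\text{s.t.}\quad\mathbb E[\alpha\,\sigma(g(x_i))]+u(x_i)=\tilde y_i,\ \ i\le m.\tag{4}$$
*Here $\alpha$ is a random variable on the probability space of $g$, and $u$ belongs to the RKHS of $\Theta$.*

Both $z^\ell$ and $\nabla f$ have norm of order $\sqrt n$. Part (i) therefore says that the features and the Euclidean tangent kernel are frozen in the limit. In (4), the output layer sees the whole potential, while the hidden layers see only its curvature at zero.

### 3.2 Implicit bias of the scaled hypentropy

Write $h^\beta$ for $h_\infty$ when $\phi=\phi_\beta$.

**Theorem 3 (Lazy training reaches the weight decay optimum).** *Fix $L$, $\tau$, the inputs and $\tilde y$. Let $V_*$ be the value, and $\mathcal M$ the solution set, of*
$$\min_h\ \|h\|_{V_L}\quad\text{s.t.}\quad h(X)=\tilde y.\tag{5}$$
*As $\beta\to0$, there are functions $\tilde h^\beta$ such that*
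$$\|h^\beta-\tilde h^\beta\|_\infty\le\frac{C}{\sqrt{\log(1/\beta)}},\qquad\|\tilde h^\beta\|_{V_L}\le V_*+\frac{C}{\sqrt{\log(1/\beta)}},$$
*with $C$ independent of $\beta$. The uniform distance from $h^\beta$ to $\mathcal M$ tends to zero.*

By Carathéodory's theorem and the homogeneity of $\sigma$,
$$V_*=\min\Big\{\tfrac12\sum_j\big(c_j^2+\|w_j\|_{H_L}^2\big):\ \sum_jc_j\sigma(w_j(X))=\tilde y\Big\},$$
where the sums are finite. This is the weight decay problem in which both the output weights $c_j$ and the incoming weights $w_j$ of the last hidden layer are free. Mirror flow reaches its global optimum without learning those incoming weights.

**Remark 4 (Role of the logarithm).** Theorem 3 is not the finite-dimensional $\ell_1$ limit. Its proof shows that $\mathbb E|\bar\alpha|\to0$, so the $L^1$ cost of the output weights is degenerate. The norm in (5) comes from the interaction of the logarithm with Gaussian tails. The limit also differs from the cubic cost that Liang and Montúfar (2025) observed numerically for small $\beta$ in their setting.

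**Remark 5 (Gradient flow with reparametrization).** Write $\theta_k=\hat\theta_k+(p_k^2-q_k^2)/n$, with $p_k(0)=q_k(0)=\sqrt{\beta/2}$. Euclidean gradient flow in $(p,q)$ is a time rescaling of (1) with $\phi_\beta$ (Woodworth et al., 2020). The hypentropy results thus apply to this gradient flow.

### 3.3 What lazy mirror flow can learn

In this subsection $\tau=0$, so the network starts at the zero function and $h_t$ is its infinite width limit. The inputs are $m\ge2$ independent samples from an arbitrary distribution $\mathcal D$ on $\mathbb S$, and $y_i=f_*(x_i)$. Put
$$\mathcal R(h)=\mathbb E_{x\sim\mathcal D}(h(x)-f_*(x))^2,\qquad \epsilon_m=\frac{\log^3m+\log(1/\delta)}m .$$

**Theorem 6 (Statistical power of lazy mirror flow).** *Let $B\ge1$ and $\varepsilon,\delta\in(0,1)$. All potentials below are even and satisfy Assumption 1.*

*(i) If $\|f_*\|_{V_L}\le B$, then with probability at least $1-\delta$,*
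$$\limsup_{\beta\to0}\mathcal R(h^\beta)\le CB^2\epsilon_m .$$

*(ii) Fix $\phi$ with $\phi'(s)=O(\log^\gamma s)$ as $s\to\infty$. Suppose $\|f_*\|_\infty\le B$ and $\|h\|_{V_L}\le B$. At time $T=C_\phi(B/\varepsilon)^{2\gamma}\varepsilon^{-2}$, with probability at least $1-\delta$,*
$$\mathcal R(h_T)\le8\mathcal R(h)+20\varepsilon^2+C'_\phi(B/\varepsilon)^{4\gamma+4}\epsilon_m.$$

*(iii) Conversely, suppose that $|y_i|\le1$ and that distinct inputs are at distance at least $\Delta\in(0,2]$. For every $L$, every $\phi$ and every $t\in[0,\infty]$, there is $h$ with*
$$\|h_t-h\|_\infty\le\varepsilon,\qquad\|h\|_{V_2}\le C\big(2^Lm/(\Delta\varepsilon)\big)^C.$$

*The constants $C$ are absolute, and $C_\phi,C'_\phi$ depend only on $\phi$ and $\gamma$.*

Parts (ii) and (iii) match up to polynomial factors. Suppose that some even potential, at some fixed depth, reaches small risk from polynomially many samples with inverse-polynomial separation. The potential may even depend on $d$. Then two hidden layers and the single potential $\phi_1$ also reach small risk from polynomially many samples.

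**Remark 7 (Hierarchical targets).** Let $p$ be a polynomial of degree $k$ with unit $L^2$ norm for the uniform distribution on $\mathbb S$. Its harmonic component of degree $j$ has a coefficient tensor of norm $O_j(d^{j/2})$. Lemma 10(c) then gives $\|p\|_{H_2}=O_k(d^{k/2})$. If a fixed $C^2$ function $\chi$ satisfies $\int(1+|s|)|\chi''(s)|\,ds<\infty$, Taylor's formula gives $\|\chi\circ p\|_{V_2}=O(d^{k/2})$. Hence $\tilde O(d^k)$ samples suffice, under any $\mathcal D$. Wang et al. (2024) obtain this order by feature learning, for Gaussian inputs and under structural conditions on $p$ and $\chi$.

For the separation, let $d$ be even and let $\mathcal D$ be uniform on $\{\pm d^{-1/2}\}^d$. Write $b_i=(1+\sqrt d\,x_i)/2\in\{0,1\}$. For $I\subset[d]$, define
$$q_I=\sum_{i\le d/2}b_ib_{i+d/2}+\sum_{i\in I}b_i,\qquad f_I=(-1)^{q_I}.$$

**Theorem 8 (Depth separation in the lazy regime).** *Let $d$ be even and large, and let $f_*=f_I$. All potentials are even and satisfy Assumption 1.*

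*(i) The target extends to a function with $V_2$ norm $O(d^{5/2})$. Thus, for $L=2$, hypentropy mirror flow with $\beta\to0$ reaches risk $\varepsilon$ from $\tilde O(d^5/\varepsilon)$ samples.*

*(ii) If $L=1$ and $m\le2^{d/5}$, then $\mathcal R(h_t)\ge1/2$ for every sample, every potential and every $t\in[0,\infty]$.*

*(iii) For any kernel $K$ chosen independently of $I$, predictors in $\operatorname{span}\{K(x_i,\cdot)\}$ have risk at least $1-m2^{-d}$ on average over $I$.*

*(iv) Fix any $L$ and any $\phi$ of at most polynomial growth. If $\mathcal R(h_t)\le1/2$ for some sample and some $t\in[0,\infty]$, then*
$$(md)^{C}\ge\phi'(2^{d/3}),\qquad C=C(\phi,L).$$

By (iv), potentials such as $|s|^p+\omega s^2$ need exponentially many samples at every depth. Leaving the kernel regime is therefore not enough.

Call a fixed pair $(L,\phi)$ *sample-efficient* if the following holds for all $d$, $\mathcal D$, $\varepsilon$ and $\|f_*\|_{V_2}\le B$: some $m\le\operatorname{poly}(d,B,1/\varepsilon)$ gives $\inf_t\mathcal R(h_t)\le\varepsilon$ with probability at least $1/2$.

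**Corollary 9 (Classification of potentials).** *Let $\phi$ be even, have at most polynomial growth, and satisfy Assumption 1. Then $(L,\phi)$ is sample-efficient if and only if $L\ge2$ and $\phi'(s)=O(\log^\gamma s)$ for some $\gamma$.*

### 3.4 General framework for the proof of the main results

**Linearization.** We track the integrated residual, an $m$-dimensional vector that approximately follows the convex gradient flow (3). Convexity keeps it bounded however much $\phi''$ varies. This removes the need for a dominant quadratic term.

**Implicit bias in parameter space.** The limit of (3) is a Lagrange multiplier for (4). The equality case of the Fenchel–Young inequality identifies the solution.

**Function space description of the implicit bias.** The following heuristic guides the proof of Theorem 3. Let $\Lambda=\log(1/\beta)$ and $\|w\|_{H_L}=1$. A fraction of about $e^{-s^2/2}$ of the neurons have component $s$ along $w$. Giving them total weight $c/s$ produces approximately $c\,\sigma(w)$, at a cost of about
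$$\frac{|c|}s\Big(\Lambda+\frac{s^2}2\Big).$$
The minimum over $s$ is $|c|\sqrt{2\Lambda}$, a fixed multiple of the $V_L$ cost. Appendix C replaces this calculation by two exact inequalities.

**Lower bounds.** A monotonicity argument bounds the mass of the output weights for all even potentials at once. This bound gives both the shallow lower bound and the converse in Theorem 6.

## 4 Conclusion

We described the function selected by scaled mirror flow in wide ReLU networks of any depth. With hypentropy, lazy training solves the weight decay problem for the top two layers and gains an exponential statistical advantage from a second hidden layer. Depth determines which features occur among the rare neurons. The growth of the potential determines whether training can afford to use them.

**Limitations and future work.** We take $n\to\infty$ before $\beta\to0$ and give no width bound. Large width is unavoidable for fixed features: the proof of Theorem 8(iii) shows that at least $2^{d-1}$ of them are needed for that family. The statistical results assume zero initial output weights. Nonseparable potentials, layer-dependent scalings and non-Gaussian initializations might go beyond $V_2$ and remain to be studied.

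## Appendix

- Appendix A: Kernels and the Gaussian process
- Appendix B: Proof of Theorem 2
- Appendix C: Proof of Theorem 3
- Appendix D: Proof of Theorem 6
- Appendix E: Proofs of Theorem 8 and Corollary 9

## A Kernels and the Gaussian process

Write $K\preceq K'$ when $K'-K$ is positive semidefinite. If $K\preceq CK'$, the RKHS of $K$ embeds in that of $K'$ with norm at most $\sqrt C$. Powers of kernels are pointwise. Let
$$S=\mathbb E[\sigma(g(X))\sigma(g(X))^T]=\tfrac12K_{L+1}(X,X),\qquad\mu_0=\lambda_{\min}(S).$$

**Lemma 10.** *The following hold for every $\ell\ge1$.*

*(a) Functions in the unit ball of $H_\ell$ are bounded by $1$ and are $1$-Lipschitz. Hence the unit ball of $V_\ell$ is compact in $C(\mathbb S)$.*

*(b) $K_\ell\preceq2K_{\ell+1}$ and $1+K_\ell+K_\ell^2\preceq2\pi K_{\ell+1}$.*

*(c) $K_1^j\preceq2\pi(j+1)^3K_2$ for all $j\ge0$.*

*(d) If distinct inputs are $\Delta$-separated, then $\mu_0\ge c\,2^{-L}\Delta^6/\log^3(2m)$.*

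*(e) For each integer $k\ge1$, every function in the unit ball of $V_\ell$ is within uniform distance $k^{-1/2}$ of a function with $V_2$ norm at most $Ck^{3/2}$.*

*Proof.* From $\kappa''(u)=1/(\pi\sqrt{1-u^2})$ we obtain
$$\kappa(u)=\frac1\pi+\frac u2+\sum_{j\ge2\text{ even}}\kappa_ju^j,\qquad\kappa_2=\frac1{2\pi},\qquad\kappa_j\ge\frac1{\pi j^3}.$$
Also $\kappa(1)=\kappa'(1)=1$, so convexity gives $\kappa(u)\ge u$. Therefore $K_\ell(x,x)=1$ and $2-2K_\ell(x,x')\le|x-x'|^2$, which proves (a).

The series proves (b), and (c) for even $j$. For odd $j$, use $1\preceq2K_1$, which implies $K_1^j\preceq2K_1^{j+1}$.

For (d), merging repeated inputs and adding their coefficients can only increase $|\lambda|$. We may thus assume distinct inputs. Take $j=\lceil4\Delta^{-2}\log(2m)\rceil$. Since $K_1=1-|x-x'|^2/4$, the off-diagonal entries of $K_1^j(X,X)$ lie in $[0,1/(2m)]$. Its least eigenvalue is therefore at least $1/2$. Now apply (b) and (c).

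For (e), write $K_\ell=\sum_jp_jK_1^j$, where $p_j\ge0$ and $\sum p_j=\sum jp_j=1$. Split this sum at $k$. A function of norm at most $1$ splits as $w'+w''$, with each part of norm at most $1$ in the corresponding RKHS. Then
$$\|w''\|_\infty^2\le\sum_{j>k}p_j\le1/k,$$
and $\|w'\|_{H_2}\le Ck^{3/2}$ by (c). Apply $\sigma$ and take closed convex hulls, using the compactness in (a). ∎

We realize $g$ as $g(x)=\mathcal W(K_L(x,\cdot))$, with $\mathcal W$ an isonormal process on $H_L$. We use the Cameron–Martin formula: if $\|w\|_{H_L}=1$, then under the density $e^{s\mathcal W(w)-s^2/2}$ the process $g$ has the law of $g+sw$.

Let $E\subset H_L$ be a finite-dimensional subspace containing every $K_L(x_i,\cdot)$, with orthonormal basis $e_1,\dots,e_q$. Then
$$g=\xi+g^\perp,\qquad\xi=\sum_j\mathcal W(e_j)e_j,\qquad\nu(x):=\operatorname{Var}g^\perp(x)=1-\sum_je_j(x)^2.\tag{6}$$
The two parts are independent, and $g^\perp$ vanishes on the training inputs. Thus $U_\lambda=U_\lambda(\xi)$ is a positively homogeneous function of the standard Gaussian vector $\xi\in E$. We write $\|\xi\|=\|\xi\|_{H_L}$. Unless stated otherwise, $E$ is the span of the $K_L(x_i,\cdot)$, so $q\le m$.

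## B Proof of Theorem 2

### B.1 Linearization

Fix a finite set of inputs containing the data and the test point. We use three standard facts about the initialization.

- **(I1)** With probability tending to one, $\|\hat W^\ell\|_{\rm op}\le3$ for $\ell\ge2$.
- **(I2)** Given the preceding layers, the $n$ neurons of layer $\ell$ have independent, identically distributed centered Gaussian preactivations on these inputs. Their covariance converges in probability to $K_\ell$. In particular $|\hat o^\ell|^2/n\to1/2$, $\|\hat z^\ell\|_\infty=O_p(\sqrt{\log n})$ and $f(x,\hat\theta)=O_p(1)$.
- **(I3)** In probability, $n^{-1}\sum_{\ell\ge2}\langle\nabla_{W^\ell}f(x,\hat\theta),\nabla_{W^\ell}f(x',\hat\theta)\rangle\to\Theta(x,x')$. See Arora et al. (2019, Theorem 3.1 and its proof) or Yang (2020).

The gradient with respect to $W^1$ has norm $O_p(1)$, so including it does not change (I3).

Let $\Omega_R=\{\theta:|\theta-\hat\theta|\le R/\sqrt n\}$. The next lemma counts sign changes, as in Allen-Zhu et al. (2019).

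**Lemma 11.** *For fixed $R$, uniformly on $\Omega_R$ and over the choices at kinks,*
$$|z^\ell-\hat z^\ell|=O_p(1),\qquad|\nabla f-\nabla\hat f|=o_p(\sqrt n),\qquad\|\nabla_{W^\ell}f\|_\infty=o_p(1).$$
*Moreover, $f-\hat f=\langle\nabla\hat f,\theta-\hat\theta\rangle+o_p(1)$.*

*Proof.* The first bound follows by induction from
$$z^\ell-\hat z^\ell=(W^\ell-\hat W^\ell)o^{\ell-1}+\hat W^\ell(o^{\ell-1}-\hat o^{\ell-1}).$$

Let $D^\ell=\operatorname{diag}\sigma'(z^\ell)$. Define $b^L=a$, $\delta^\ell=D^\ell b^\ell$ and $b^\ell=(W^{\ell+1})^T\delta^{\ell+1}$. Then $\nabla_{W^\ell}f=\delta^\ell(o^{\ell-1})^T$, and $|\hat\delta^\ell|=O_p(1)$ by (I1).

We claim that $\|\hat b^\ell\|_4^4=O_p(1/n)$. This is clear for $\ell=L$. For $\ell<L$, put $e=\hat o^\ell/|\hat o^\ell|$. By homogeneity,
$$e^T\hat b^\ell=\langle\hat z^{\ell+1},\hat\delta^{\ell+1}\rangle/|\hat o^\ell|=\hat f/|\hat o^\ell|=O_p(n^{-1/2}).$$
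The vector $\hat\delta^{\ell+1}$ depends on $\hat W^{\ell+1}$ only through $\hat W^{\ell+1}e$. Conditionally on this product and on the other layers, $(I-ee^T)\hat b^\ell$ is centered Gaussian with coordinate variances at most $2|\hat\delta^{\ell+1}|^2/n$. This proves the claim.

The matrices $D^\ell$ and $\hat D^\ell$ differ in at most
$$\#\{k:|\hat z^\ell_k|\le n^{-1/3}\}+n^{2/3}|z^\ell-\hat z^\ell|^2=O_p(n^{2/3})$$
entries. Cauchy–Schwarz and the claim give $|(D^\ell-\hat D^\ell)\hat b^\ell|=O_p(n^{-1/12})$. Backward induction then gives $|\delta^\ell-\hat\delta^\ell|=O_p(n^{-1/12})$.

It follows that $|\nabla f-\nabla\hat f|=O_p(n^{5/12})$. Since $\|\hat\delta^\ell\|_\infty\le\|\hat b^\ell\|_4$, the entries of $\nabla_{W^\ell}f$ are $O_p(n^{-1/12}\sqrt{\log n})$. Integrating the gradient along the segment from $\hat\theta$ to $\theta$ gives the last assertion. ∎

For a solution of (1), put
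$$r=y-f(X,\theta),\qquad\lambda_n(t)=\frac1m\int_0^tr,\qquad v=n\nabla\Phi(\theta).$$
With $\psi$ applied entrywise,
$$\theta-\hat\theta=\psi(v)/n,\qquad\dot v=\sum_i\dot\lambda_{n,i}\nabla f(x_i,\theta).\tag{7}$$
Let $Q(\lambda)=\mathbb E\psi(U_\lambda)^2+\psi'(0)^2\lambda^T\Theta(X,X)\lambda$.

**Proposition 12.** *Fix $R$ and $M$. Uniformly over solutions and times $t$ with $\theta([0,t])\subset\Omega_R$ and $\int_0^t|\dot\lambda_n|\le M$,*
$$n|\theta(t)-\hat\theta|^2=Q(\lambda_n(t))+o_p(1),\qquad f(x,\theta(t))-f(x,\hat\theta)=F_{\lambda_n(t)}(x)+o_p(1).$$

*Proof.* Let $\Pi(\lambda)$ be the parameter vector with output block $\psi(\sum_i\lambda_i\hat o^L(x_i))$ and matrix blocks $\psi'(0)\sum_i\lambda_i\nabla_Wf(x_i,\hat\theta)$. Uniformly for bounded $\lambda$,
$$n^{-1}|\Pi(\lambda)|^2\to Q(\lambda),\qquad n^{-1}\langle\nabla f(x,\hat\theta),\Pi(\lambda)\rangle\to F_\lambda(x)$$
in probability. For the matrix blocks this is (I3). For the output block it follows from (I2), (2) and the conditional Chebyshev inequality. The convergence is uniform because, by (2), the averages have Lipschitz constants $O_p(1)$ on bounded sets.

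By (7) and Lemma 11, it remains to prove $|\psi(v)-\Pi(\lambda_n)|=o_p(\sqrt n)$.

In the output block, Lemma 11 gives
$$\Big|v_a-\sum_i\lambda_{n,i}\hat o^L(x_i)\Big|=O_p(1).\tag{8}$$
Both vectors have entries $O_p(\sqrt{\log n})$. On that range $\psi'=o_p(\sqrt n)$ by (2), which gives the required bound.

In the matrix blocks, Lemma 11 gives
$$\|v_W\|_\infty=o_p(1),\qquad|v_W|=O_p(\sqrt n),\qquad \Big|v_W-\sum_i\lambda_{n,i}\nabla_Wf(x_i,\hat\theta)\Big|=o_p(\sqrt n).$$
The expansion $\psi(u)=\psi'(0)u+o(u)$ finishes the proof. ∎

### B.2 Implicit bias in parameter space

Define
$$G(\lambda)=\mathbb E\phi^*(U_\lambda)+\tfrac12\psi'(0)\lambda^T\Theta(X,X)\lambda.$$
By (2), $G$ is $C^2$ and $\nabla G(\lambda)=F_\lambda(X)$. Its Hessian is positive definite because $\psi'>0$ and $S\succ0$.

The Paley–Zygmund inequality gives $\mathbb P(|U_\lambda|\ge c|\lambda|)\ge c$, with $c>0$ independent of $\lambda$. Since $\phi^*$ is superlinear, so is $G$. Thus $G(\lambda)-\lambda^T\tilde y$ has a unique minimizer $\bar\lambda$, which stays bounded when $\tilde y$ does.

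Equation (3) is a gradient flow of this convex function. Hence $\lambda(t)\to\bar\lambda$, and both $|\lambda(t)-\bar\lambda|$ and $|\tilde y-h_t(X)|$ are nonincreasing. With $\alpha_t=\psi(U_{\lambda(t)})$, we record
$$|h_t(X)|\le2|\tilde y|,\qquad\mathbb E\phi(\alpha_t)\le\mathbb E[\alpha_tU_{\lambda(t)}]\le\lambda(t)^Th_t(X).\tag{9}$$

Let $(\alpha,u)$ be any pair of finite cost, with values $y'$ on the data. The Fenchel–Young inequality gives
$$\lambda^Ty'=\mathbb E[\alpha U_\lambda]+\Big\langle u,\sum_i\lambda_i\Theta(x_i,\cdot)\Big\rangle_\Theta\le\mathbb E\phi(\alpha)+\frac{\phi''(0)}2\|u\|_\Theta^2+G(\lambda).\tag{10}$$
Equality holds exactly when $\alpha=\psi(U_\lambda)$ and $u=\psi'(0)\sum_i\lambda_i\Theta(x_i,\cdot)$. This pair is therefore the unique cheapest one with values $F_\lambda(X)$. Taking $\lambda=\bar\lambda$ proves part (iii).

### B.3 Convergence of the network

Choose $Y$ such that $|\tilde y|\le Y$ with probability at least $1-\delta/2$, and work on that event. Choose $\Lambda_0$ such that $|\lambda(t)|\le\Lambda_0-1$ for all these $\tilde y$ and all $t$. Choose $\rho$ such that
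$$S_\rho:=\mathbb E\big[\sigma(g(X))\sigma(g(X))^T\mathbf 1\{\|g(X)\|_\infty\le\rho\}\big]\succeq\tfrac{\mu_0}2I.$$
Set
$$c_0=\frac{\mu_0}4\min_{|u|\le\sqrt m\Lambda_0\rho+1}\psi'(u),\qquad R=1+\max_{|\lambda|\le\Lambda_0}\sqrt{Q(\lambda)},\qquad M=1+Y/c_0.$$
Then $\nabla^2G\succeq c_0I$ on the ball of radius $\Lambda_0$.

Consider the maximal interval on which
$$\theta\in\Omega_R,\qquad|\lambda_n|\le\Lambda_0,\qquad\int_0^t|\dot\lambda_n|\le M.$$
We improve all three bounds on this interval, outside an event of probability $o(1)$.

First, Proposition 12 gives $\sqrt n|\theta-\hat\theta|\le R-1/2$.

Second, it gives $m\dot\lambda_n=\tilde y-\nabla G(\lambda_n)+o_p(1)$. Therefore
$$\frac m2\frac d{dt}|\lambda_n-\lambda|^2\le-c_0|\lambda_n-\lambda|^2+o_p(1)|\lambda_n-\lambda|.$$
Hence $\sup_t|\lambda_n-\lambda|=o_p(1)$ and $|\lambda_n|\le\Lambda_0-1/2$.

Third, the chain rule gives $\dot r=-Hr/m$, where $H=n^{-1}J\operatorname{diag}(\psi'(v))J^T$ and $J$ has rows $\nabla f(x_i,\theta)$. Bound $H$ from below by keeping only the output weights $k$ that satisfy two conditions: $\|\hat z_k^L(X)\|_\infty\le\rho$, and coordinate $k$ of the vector in (8) has absolute value at most $1$. The second condition removes $O_p(1)$ indices. By (I2) and Lemma 11, the sum over the remaining indices satisfies
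$$n^{-1}\sum_ko_k^L(X)o_k^L(X)^T=S_\rho+o_p(1).$$
Thus $H\succeq c_0I$. It follows that $|r(t)|\le e^{-c_0t/m}|\tilde y|$ and $\int_0^t|\dot\lambda_n|\le M-1$.

By continuity, the interval is $[0,\infty)$. By (7), $v$ has finite total variation, so $\theta$ converges. Lemma 11 completes part (i). Proposition 12 and $\sup_t|\lambda_n-\lambda|=o_p(1)$ give part (ii), since $\delta$ was arbitrary. ∎

## C Proof of Theorem 3

Since $S\succ0$, the vectors $\sigma(w(X))$ with $w\in E$ span $\mathbb R^m$. Problem (5) is therefore feasible, and $\mathcal M\ne\emptyset$ by Lemma 10(a).

Here $\phi_\beta^*(u)=\beta(\cosh u-1)$ and $\psi(u)=\beta\sinh u$. Let $\Lambda=\log(1/\beta)$ be large. Write $\lambda=\bar\lambda$, $U=U_\lambda$ and $\alpha=\beta\sinh U$. Constants may depend on everything except $\beta$.

### C.1 Upper bound on the cost

Let
$$N=\max_{\|w\|_{H_L}\le1}\Big|\sum_i\lambda_i\sigma(w(x_i))\Big|.$$
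The definition of the $V_L$ norm gives $\lambda^T\tilde y\le NV_*$. Also $\mu_0|\lambda|^2\le\mathbb EU^2\le N^2\mathbb E\|\xi\|^2$, so $\|\lambda\|_1\le CN$.

Take a unit vector $w$ attaining $N$. Assume $U(w)=N$, replacing $U$ by $-U$ in the next display if necessary. The Cameron–Martin formula and Jensen's inequality give
$$\mathbb Ee^{U(g)}=\mathbb Ee^{U(g+Nw)-N\mathcal W(w)-N^2/2}\ge e^{N^2/2-\|\lambda\|_1}.$$
Here we used $U(Nw)=N^2$ and $|U(g+Nw)-U(Nw)|\le\sum_i|\lambda_i||g(x_i)|$.

Comparing the minimizer $\lambda$ with $0$ gives $G(\lambda)\le\lambda^T\tilde y$. Hence
$$\tfrac\beta2e^{N^2/2-CN}\le\beta+NV_*.$$
Taking logarithms yields $N\le\sqrt{2\Lambda}+C$. By (9),
$$\mathbb E\phi_\beta(\alpha)\le V_*\sqrt{2\Lambda}+C,\qquad|\lambda|\le C\sqrt\Lambda.\tag{11}$$

### C.2 Function description of the implicit bias

Consider the test variable
$$T=\Lambda-\frac m2\log\Lambda+\Big(1-\frac1\Lambda\Big)\frac{\|\xi\|^2}2.$$
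It is positive, and $\mathbb E\phi_\beta^*(T)\le\beta\,\mathbb Ee^T=\Lambda^{(q-m)/2}\le1$. The Fenchel–Young inequality and (11) give
$$\mathbb E[|\alpha|T]\le V_*\sqrt{2\Lambda}+C.$$
For large $\Lambda$ we have $T\ge\Lambda/2$. The arithmetic–geometric mean inequality also gives $T\ge(\sqrt{2\Lambda}-1)\|\xi\|$. Consequently
$$\mathbb E|\alpha|\le C\Lambda^{-1/2},\qquad\mathbb E[|\alpha|\|\xi\|]\le V_*+C\Lambda^{-1/2}.$$

Define $\tilde h^\beta(x)=\mathbb E[\alpha\,\sigma(\xi(x))]$. By homogeneity, $\|\tilde h^\beta\|_{V_L}\le\mathbb E[|\alpha|\|\xi\|]$. Since $\alpha$ is independent of $g^\perp$,
$$|h^\beta(x)-\tilde h^\beta(x)|\le\mathbb E|\alpha|\;\mathbb E|g^\perp(x)|+C\beta|\lambda|\le C\Lambda^{-1/2}.$$
This proves both estimates.

By Lemma 10(a), the family $\tilde h^\beta$ is relatively compact. Each of its limit points as $\beta\to0$ interpolates $\tilde y$ and has norm at most $V_*$, so it belongs to $\mathcal M$. ∎

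## D Proof of Theorem 6

Let $\hat{\mathcal R}$ be the empirical mean squared error. For independent uniform signs $\eta_i$, let
$$\operatorname{Rad}_m(\mathcal F)=\sup_X\mathbb E\sup_{h\in\mathcal F}\frac1m\Big|\sum_i\eta_ih(x_i)\Big|.$$

**Lemma 13** (Srebro et al., 2010, Theorem 1, for the squared loss). *Suppose the labels and the functions in $\mathcal F$ are bounded by $b$. With probability at least $1-\delta$, every $h\in\mathcal F$ satisfies*
$$\mathcal R(h)\le2\hat{\mathcal R}(h)+C\Big(\operatorname{Rad}_m(\mathcal F)^2\log^3m+\frac{b^2\log(1/\delta)}m\Big).$$

### D.1 Vanishing smoothing

The $V_L$ ball of radius $B$ is uniformly bounded by $B$. Its Rademacher complexity is at most $2B/\sqrt m$, by the contraction inequality and $K_L(x,x)=1$. Since $f_*$ is feasible for (5), every element of $\mathcal M$ lies in this ball and has zero empirical error. Lemma 13 and Theorem 3 prove part (i). ∎

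### D.2 Fixed potentials

**A comparator.** We use Gaussian shifts, as in PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Approximate $h$ uniformly within $\varepsilon$ by a finite sum $\sum_jc_j\sigma(w_j)$, with $\|w_j\|_{H_L}=1$ and $\sum_j|c_j|\le B$. Put $s=B/\varepsilon$ and
$$\alpha^\circ=\sum_j\frac{c_j}s\,e^{s\mathcal W(w_j)-s^2/2}.$$
By the Cameron–Martin formula,
$$h^\circ(x):=\mathbb E[\alpha^\circ\sigma(g(x))]=\sum_jc_j\,\mathbb E\sigma\big(w_j(x)+g(x)/s\big).$$
Thus $\|h^\circ-h\|_\infty\le2\varepsilon$.

Let $\zeta\sim N(0,1)$. Convexity, evenness and $\phi(u)\le u\phi'(u)$ give
$$\mathbb E\phi(\alpha^\circ)\le\mathbb E\phi\big(\varepsilon e^{s\zeta-s^2/2}\big)\le\varepsilon\,\mathbb E\phi'\big(\varepsilon e^{s\zeta+s^2/2}\big)\le C_\phi s^{2\gamma}=T\varepsilon^2,$$
where we choose $C_\phi\ge1$.

**Training error.** We use the standard Bregman argument for early stopping (see Vaškevičius et al., 2020). By (10),
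$$D(t)=\mathbb E\phi(\alpha^\circ)+G(\lambda(t))-\lambda(t)^Th^\circ(X)\ge0.$$
Equation (3) gives
$$\dot D=\tfrac1m\big\langle h_t(X)-h^\circ(X),\,y-h_t(X)\big\rangle\le\tfrac12\big(\hat{\mathcal R}(h^\circ)-\hat{\mathcal R}(h_t)\big).$$
Since $\hat{\mathcal R}(h_t)$ is nonincreasing, integration yields
$$\hat{\mathcal R}(h_T)\le\hat{\mathcal R}(h^\circ)+2\varepsilon^2\le2\hat{\mathcal R}(h)+10\varepsilon^2.$$

**Generalization.** We have $|\lambda(T)|\le T|y|/m$. By (9), $h_T$ belongs to
$$\mathcal F=\{\mathbb E[\alpha\sigma(g(\cdot))]:\mathbb E\phi(\alpha)\le P\},\qquad P=2TB^2.$$
By the Fenchel–Young inequality and (2), these functions are bounded by $CP$, with $C$ depending only on $\phi$.

Put $Z=m^{-1/2}\sum_i\eta_i\sigma(g(x_i))$. The same inequalities give
$$\sup_{\mathbb E\phi(\alpha)\le P}|\mathbb E_g[\alpha Z]|\le2P/c_\phi+2\,\mathbb E_ge^{|Z|/2}.$$
Averaging over the signs and applying Jensen's inequality,
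$$\mathbb Ee^{|Z|/2}\le2\,\mathbb Ee^{\sum_ig(x_i)^2/(8m)}\le2\,\mathbb Ee^{\zeta^2/8}\le3.$$
Hence $\operatorname{Rad}_m(\mathcal F)\le CP/\sqrt m$.

Bernstein's inequality gives $\hat{\mathcal R}(h)\le2\mathcal R(h)+CB^2\epsilon_m$ with probability at least $1-\delta/2$. Combining these bounds with Lemma 13 at level $\delta/2$ proves part (ii). ∎

### D.3 The converse

**Lemma 14.** *Let $\tau=0$, let $\phi$ be even, and suppose $|y_i|\le1$. For any $E$ as in (6) and any $t\in[0,\infty]$,*
$$\mathbb E\big[|\alpha_t|(1+\|\xi\|)\big]\le6qm/\mu_0.$$

*Proof.* Write $\lambda=\lambda(t)$, which we may assume is nonzero. The radius $\|\xi\|$ and the direction $\omega=\xi/\|\xi\|$ are independent. We have
$$\mathbb EU_\lambda(\omega)^2\ge\mu_0|\lambda|^2/q,\qquad|U_\lambda(\omega)|\le\sqrt m|\lambda|.$$
Thus $\mathbb E|U_\lambda(\omega)|\ge\mu_0|\lambda|/(q\sqrt m)$.

Since $\psi$ is odd and increasing, $|\alpha_t|=\psi(\|\xi\|\,|U_\lambda(\omega)|)$. In particular, $\mathbb E[\,|\alpha_t|\|\xi\|\mid\omega]$ is a nondecreasing function of $|U_\lambda(\omega)|$. Chebyshev's association inequality and (9) give
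$$\mathbb E[|\alpha_t|\|\xi\|]\;\mathbb E|U_\lambda(\omega)|\le\mathbb E[\alpha_tU_\lambda(\xi)]\le2\sqrt m|\lambda|.$$
Therefore $\mathbb E[|\alpha_t|\|\xi\|]\le2qm/\mu_0$.

The same inequality in the radial variable gives $\mathbb E|\alpha_t|\,\mathbb E\|\xi\|\le\mathbb E[|\alpha_t|\|\xi\|]$. Finally, $\mathbb E\|\xi\|\ge1/2$. ∎

We now prove part (iii). Put $A=6m^2/\mu_0$ and $R=A/\varepsilon$. By (6),
$$h_t(x)=\mathbb E\big[\alpha_t\,\Gamma(\xi(x),\nu(x))\big],\qquad\Gamma(a,\nu)=\mathbb E\sigma\big(a+\sqrt{|\nu|}\,\zeta\big).$$

On $[-R,R]\times[0,1]$, the function $\Gamma$ is within $1/R$ of a mixture $\tilde\Gamma$ of ReLU units in $(a,\nu)$ with the following bounds: the inner weights and biases have norm at most $1$, and the total outer weight is at most $CR^C$.

To construct it, note that $\Gamma$ is $1$-Lipschitz in $a$ and $\frac12$-Hölder in $\nu$. Mollify it at scale $cR^{-2}$, multiply by a smooth cutoff, and expand in a Fourier series on a square of side $8R$. The derivatives up to order six are bounded by $CR^C$, so the coefficients $c_\omega$ satisfy $\sum_\omega|c_\omega|(1+|\omega|)^3\le CR^C$. Taylor's formula with integral remainder writes each sinusoid as a ReLU mixture of weight at most $CR^2(1+|\omega|)^2$.

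Define
$$h'=\mathbb E\big[\alpha_t\mathbf 1_{\|\xi\|\le R}\,\tilde\Gamma(\xi,\nu)\big]+\mathbb E\big[\alpha_t\mathbf 1_{\|\xi\|>R}\,\sigma(\xi)\big].$$
Since $|\Gamma(a,\nu)-\sigma(a)|\le1$ for $\nu\in[0,1]$, Lemma 14 gives $\|h_t-h'\|_\infty\le2A/R=2\varepsilon$.

The function $\sum_je_j^2$ has norm at most $\sqrt q$ in the RKHS of $K_L^2$. By Lemma 10(b), the functions $1$, $\xi$ and $\nu$ have $H_{L+1}$ norms at most $C$, $C\|\xi\|$ and $C\sqrt m$, respectively. Hence
$$\|h'\|_{V_{L+1}}\le B':=CAR^C\sqrt m.$$
Apply Lemma 10(e) with $k=\lceil(B'/\varepsilon)^2\rceil$. This gives $h$ with $\|h-h_t\|_\infty\le3\varepsilon$ and $\|h\|_{V_2}\le CB'k^{3/2}$. Use Lemma 10(d) and replace $\varepsilon$ by $\varepsilon/3$. ∎

## E Proofs of Theorem 8 and Corollary 9

Inner products are taken in $L^2(\mathcal D)$. We use three classical properties of the inner product function, each obtained by factoring over the $d/2$ pairs of bits.

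- The $2^d$ functions $f_I$ are orthonormal.
- Every Fourier coefficient of $f_I$ has modulus $2^{-d/2}$.
- Indexed by the two halves $b',b''$ of the bit string, $f_I$ is a Hadamard matrix of order $2^{d/2}$.

The third property implies Lindsey's bound: for complex functions $A_1,A_2$ of modulus at most $1$,
$$|\mathbb E[f_I\,A_1(b')A_2(b'')]|\le2^{-d/4}.\tag{12}$$

Every sample from the cube has $\Delta\ge2/\sqrt d$. Lemma 10(d) therefore gives
$$\mu_0^{-1}\le C2^Ld^3\log^3(2m).\tag{13}$$
We also use $\mathcal R(h)\ge1-2\langle f_I,h\rangle$.

**Part (i).** On the cube, $q_I$ takes integer values in $[0,3d/2]$, and
$$f_I=\sigma(1)-2\sigma(q_I)+4\sum_{j=1}^{3d/2}(-1)^{j+1}\sigma(q_I-j).$$
Each $q_I-j$ equals $\bar x^TA\bar x$ for a matrix $A$ with $O(d)$ nonzero entries, each of size $O(d)$. By Lemma 10(b), its $H_2$ norm is at most $\sqrt{2\pi}|A|=O(d^{3/2})$. The right side thus has $V_2$ norm $O(d^{5/2})$. Apply Theorem 6(i).

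**Part (ii).** Let $\|w\|_{H_1}\le1$. Then $|w|\le1$, and $w$ is the sum of a function of $b'$ and a function of $b''$, each bounded by $1$. On $[-1,1]$,
$$\sigma(s)=\frac s2+\frac14-\frac2{\pi^2}\sum_{k\ge1\text{ odd}}\frac{\cos(\pi ks)}{k^2}.$$
Each $e^{\pm i\pi kw}$ factors over the two halves. Applying (12) term by term gives $|\langle f_I,\sigma(w)\rangle|\le2\cdot2^{-d/4}$. Hence
$$|\langle f_I,h\rangle|\le2\cdot2^{-d/4}\|h\|_{V_1}.$$

For $L=1$, take $E=H_1$, so that $q=d+1$ and $g=\xi$. Lemma 14 and (13) give
$$\|h_t\|_{V_1}\le\mathbb E[|\alpha_t|\|\xi\|]\le Cd^4m\log^3(2m).$$
For $m\le2^{d/5}$ and large $d$, the correlation is at most $1/4$. This proves (ii).

**Part (iii).** This is the usual dimension argument (see Kamath et al., 2020). The squared norms of the projections of the orthonormal functions $f_I$ onto a subspace of dimension at most $m$ sum to at most $m$.

**Part (iv).** Constants now depend on $\phi$ and $L$. Let $\mu=S^{-1}h_t(X)$. The coefficient $\alpha=U_\mu$ has the same values on the data as $\alpha_t$. By (9) and (13), $|\mu|\le(md)^C$. The optimality in (10) and the polynomial growth of $\phi$ give
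$$\mathbb E\phi(\alpha_t)\le\mathbb E\phi(U_\mu)\le P:=(md)^C.$$

Put $Z=\langle f_I,\sigma(g)\rangle$, so that $\langle f_I,h_t\rangle=\mathbb E[\alpha_tZ]$. On the cube, $K_{L+1}$ depends only on Hamming distance. It is therefore diagonal in the Fourier basis, with eigenvalues summing to $1$. Consequently $\mathbb EZ^2=2^{-d}/2$. Jensen's inequality also gives $\mathbb Ee^{s|Z|}\le2e^{s^2/2}$ for $s\ge0$.

Suppose $\mathcal R(h_t)\le1/2$, and set $M=8P$. The Fenchel–Young inequality, $\phi^*(u)\le u\psi(u)$ and Cauchy–Schwarz give
$$\frac M4\le\mathbb E[\alpha_tMZ]\le P+M2^{-d/2}\,\|\psi(M|Z|)\|_{L^2}.$$
Thus $\|\psi(M|Z|)\|_{L^2}\ge2^{d/2}/8$.

Let $k=M/c_\phi$. By (2),
$$\mathbb E\big[\psi(M|Z|)^2\mathbf 1_{|Z|>4k}\big]\le e^{-8k^2}\,\mathbb Ee^{4k|Z|}\le2.$$
It follows that $\psi(4kM)\ge2^{d/2}/8-\sqrt2\ge2^{d/3}$ for large $d$. Applying $\phi'$ gives
$$\phi'(2^{d/3})\le256P^2/c_\phi\le(md)^{C},$$
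after enlarging $C$. ∎

**Proof of Corollary 9.** For $L\ge2$, Lemma 10(b) gives $\|h\|_{V_L}\le2^{(L-2)/2}\|h\|_{V_2}$. Sufficiency then follows from Theorem 6(ii) with $h=f_*$.

Conversely, apply sample efficiency to the extensions of $f_I$ from Theorem 8(i), with $\varepsilon=1/4$. Theorem 8(ii) excludes $L=1$. Theorem 8(iv) gives $\phi'(2^{d/3})\le\operatorname{poly}(d)$ for all large even $d$. Since $\phi'$ is increasing, this implies $\phi'(s)=O(\log^\gamma s)$ for some $\gamma$. ∎
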